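\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\CVaR}{CVaR}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\hQ}{\widehat{\mathbf{Q}}}

\title{On data-driven mixed-integer programming with incomplete data:\\ relative entropy bounds can be added without a union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

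\begin{document}
\maketitle

\begin{abstract}
We study linear mixed-integer programs in which each of the $n$ cost coefficients is known through its own sample. The samples have different sizes and may depend on each other in any way. Ketkov and Shilov proposed to replace every expected cost by its relative entropy upper confidence bound, and calibrated these bounds by a union bound. We prove that the factor $n$ in the union bound can be replaced by $e=2.718\ldots$: a nonnegative combination of relative entropy bounds of level $\alpha$ fails with probability at most $e\alpha$. This holds for all $n$, all sample sizes and all integrable costs with a known upper bound. It follows from a new inequality for the conditional value-at-risk of the error of a single bound, which we prove by the entropy method. When the decision is optimized over a set $X$, the worst-case failure probability equals $\min\{1,\kappa(X)\alpha\}$ up to a factor $e$, where $\kappa(X)$ is the total sensitivity of $X$. Finally, for finite supports and unrestricted dependence between the samples, the component-wise rules are strongly optimal. This answers a question of Ketkov and Shilov in that model.
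\end{abstract}

\section{Introduction}
Let $X\subseteq\R^n_+$ be the feasible set of a mixed-integer program and let $\mathbf c$ be a random cost vector with an unknown distribution $\Q^*$. The decision-maker would like to solve
\begin{equation}\label{sp}
\min_{\bx\in X} f(\bx,\Q^*):=\E_{\Q^*}\{\mathbf c^\top\bx\}.
\end{equation}
The available data are \emph{incomplete}: each coefficient $c_a$ has a separate record of $T_a$ observations. The records may cover overlapping periods or react to common shocks with different delays. Thus we know how each record is generated, but not how the records are related.

A simple method is to compute an upper confidence bound for each expected cost and to solve the deterministic problem with these bounds as coefficients. It remains to choose the level of the individual bounds. To underestimate the total cost with probability at most $\delta$, one usually takes the level $\delta/n$. The margin added to every coefficient then grows with the size of the problem. In this paper we determine how much of this correction is needed.

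\subsection{Related literature}
Van Parys et al.~\cite{VEK} show that, for complete data, the worst-case expectation over a relative entropy ball is the least conservative predictor whose probability of underestimation decays at a given exponential rate; see also \cite{SVK}. Ketkov and Shilov \cite{KS} introduce the problem with incomplete data and use one ball for each component. If $c_a$ takes $d_a$ values, their guarantee at level $\delta$ holds with the radii $(d_a\ln(T_a+1)+\ln(n/\delta))/T_a$. They also give a refinement based on \cite{Mardia}, which still grows with $d_a$ and $n$. They prove optimality at empirical distributions with identical probability vectors on affinely related supports, and they ask whether their rule is strongly optimal.

For one component, the relative entropy bound is an empirical likelihood bound \cite{Owen}, and it is widely used in bandit problems \cite{HT,Cappe}. Wang and Zhao \cite{WZ} conjectured that the radius $\ln(1/\alpha)/T$ gives a valid bound of level $\alpha$ for every sample size $T$. This was proved in 2026 by Ming et al.~\cite{Ming} and independently by Zhu and Duchi \cite{ZD}. Their result removes the term $d_a\ln(T_a+1)$ above, but leaves the term $\ln n$. For complete data consisting of independent vectors one can avoid $\ln n$ for a fixed $\bx$ by applying their result to the observed values of $\mathbf c^\top\bx$. With incomplete data these values do not exist.

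Sums of arbitrarily dependent variables can be controlled without a union bound when the tails of the summands obey \emph{deterministic} bounds. Lawrence et al.~\cite{Lawrence} do this for Bernstein-type tails, at the cost of a constant factor in the width. Louart and Tan \cite{LT} use the subadditivity of conditional value-at-risk (CVaR) \cite{RU}, which is essentially the best possible tool for many summands \cite{PR}. A factor $e$ also appears for the geometric mean of dependent $p$-values \cite{VW}. The difficulty in our setting is that the width of a relative entropy bound adapts to the sample. Its error therefore has a random scale, which the coverage probability does not control. We are not aware of an earlier CVaR inequality for this error.

\subsection{Our approach and contribution}
We address the following questions about the component-wise relative entropy rule.
\begin{itemize}
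\item[\textbf{Q1.}] Must the radii grow with $n$ when the cost of a given decision is predicted?
\item[\textbf{Q2.}] Which correction is needed when the decision is selected from $X$ using the same data?
\item[\textbf{Q3.}] Can any other rule be less conservative?
\end{itemize}

Our main result answers \textbf{Q1} in the negative. The radii
\begin{equation}\label{radius}
r_a=\frac{1+\ln(1/\delta)}{T_a}
\end{equation}
give a failure probability of at most $\delta$, for any number of components, any sample sizes, any supports and any dependence between the records (Theorem~\ref{thm:pred}). The radius $\ln(1/\delta)/T_a$ is needed already for $n=1$. Thus the whole price of dimension and dependence is at most $1/T_a$, and \eqref{radius} improves on the union bound combined with \cite{Ming,ZD} for every $n\ge3$.

The result rests on an inequality for a single sample (Theorem~\ref{thm:main}). A relative entropy bound of level $\alpha$ is conservative \emph{on average over its worst outcomes of total probability $e\alpha$}. This inequality is false under the weaker dependence assumptions of \cite{Ming,ZD} (Example~\ref{ex:mix}), so it needs a different proof. We apply the entropy method to the likelihood ratio of a suitably reduced sample.

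For \textbf{Q2}, the right correction is a number $\kappa(X)$ between $1$ and the dimension of the linear span of $X$. The smallest valid radii of the form $\rho/T_a$ have $\rho$ within $1$ of $\ln(\kappa(X)/\delta)$, for every $X$ and all sample sizes (Theorem~\ref{thm:presc}). For \textbf{Q3}, we prove a matching lower bound for all rules and deduce strong optimality (Theorems~\ref{thm:lower} and~\ref{thm:strong}). This last part is an adaptation of the change-of-measure argument of \cite{VEK}.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:sol} contains the results, Section~\ref{sec:num} compares the radii numerically, and Section~\ref{sec:concl} concludes.

\medskip\noindent\textbf{Notation.} Vectors are bold, $\mathbf 1$ is the all-ones vector, and vector inequalities are component-wise. We write $t_+=\max\{t,0\}$, $\A=\{1,\ldots,n\}$ and $T_{min}=\min_aT_a$. Relative entropy is denoted by $D_{KL}$. For an integrable $Z$ and $\delta\in(0,1)$, the mean of the upper $\delta$-tail of $Z$ is
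$\CVaR_\delta(Z)=\inf_{t\in\R}\{t+\delta^{-1}\E(Z-t)_+\}$; see \cite{RU}.

\section{Problem formulation}\label{sec:problem}
\subsection{Modeling assumptions and terminology}
The data set consists of the \emph{records} $(\widehat c_{a,1},\ldots,\widehat c_{a,T_a})$, $a\in\A$. Their empirical distributions are denoted by $\hQ=(\widehat\Q_1,\ldots,\widehat\Q_n)$. We assume the following.
\begin{itemize}
\item[\textbf{A1.}] Each $c_a$ has a finite mean $m_a$, and $c_a\le\overline z_a$ for a known number $\overline z_a$.
\item[\textbf{A2.}] The set $X\subseteq\R^n_+$ is nonempty and compact, and $\mathbf 0\notin X$.
\item[\textbf{A3.}] The sizes $T_a\ge1$ are fixed. Record $a$ is an i.i.d.\ sample from the marginal distribution $\Q_a^*$.
\end{itemize}
Every joint law of the records that satisfies \textbf{A1} and \textbf{A3} is called \emph{admissible}. Independent records and independent cost vectors with a fixed pattern of missing entries are two special cases.

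\begin{definition}[\textbf{Rules and disappointment} \cite{VEK,KS}]
A \emph{prediction rule} is a real function $\hat f(\bx,\hQ)$, which may depend on the sample sizes. An associated \emph{prescription rule} is a measurable selection $\hat x(\hQ)\in\argmin_{\bx\in X}\hat f(\bx,\hQ)$. The \emph{prediction disappointment} at $\bx$ and the \emph{prescription disappointment} are
\[
\Pr\{f(\bx,\Q^*)>\hat f(\bx,\hQ)\}\quad\text{and}\quad
\Pr\{f(\hat x(\hQ),\Q^*)>\hat f(\hat x(\hQ),\hQ)\}.
\]
\end{definition}

\begin{definition}[\textbf{Component-wise relative entropy rule} \cite{KS}]
For a \emph{budget} $\rho>0$ let
\begin{equation}\label{U}
U_a(\rho)=\max\Big\{\E_{\Q}\{c_a\}:\ \Q\text{ is supported on }(-\infty,\overline z_a],\ \ D_{KL}(\widehat\Q_a\Vert\Q)\le\frac{\rho}{T_a}\Big\}.
\end{equation}
We set $\hat f_\rho(\bx,\hQ)=\sum_aU_a(\rho)x_a$ and let $\hat x_\rho$ be an associated prescription rule. We call $\alpha=e^{-\rho}$ the \emph{level} of the bounds and $\varepsilon_a=m_a-U_a(\rho)$ the \emph{error} of component $a$.
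\end{definition}
In \eqref{U}, any mass outside the observed values can be moved to $\overline z_a$. Hence, for a finite support with largest point $\overline z_a$, this is the rule of \cite{KS} with radii $r_a=\rho/T_a$.

\subsection{Prediction and prescription problems}\label{sec:problems}
A rule satisfies the \emph{finite sample guarantee} at level $\delta$ if its disappointment is at most $\delta$ under every admissible law. To compare all possible rules we use, as in \cite{KS}, a further assumption.
\begin{itemize}
\item[\textbf{A1$'$.}] Each $c_a$ lies in a known set $\mathcal S_a$ of $d_a$ points, the largest of which is $\overline z_a$.
\end{itemize}
Fix $r>0$ and a sequence of sample size vectors along which $T_{min}\to\infty$ and the ratios $T_a/T_{min}$ stay bounded. A prediction rule satisfies the \emph{asymptotic guarantee} if, for all $\bx\in X$ and all $\Q^*$ obeying \textbf{A1$'$},
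\begin{equation}\label{AG}
\limsup_{T_{min}\to\infty}\frac1{T_{min}}\ln\Big(\sup\Pr\{f(\bx,\Q^*)>\hat f(\bx,\hQ)\}\Big)\le-r.
\end{equation}
The supremum is over the admissible laws with marginals $\Q_a^*$. For a pair $(\hat f,\hat x)$ we use the prescription disappointment instead. The \emph{prediction} and \emph{prescription problems} ask for the least conservative rules with these guarantees. Changing a rule at finitely many sample sizes does not affect \eqref{AG}, so rules have to be compared asymptotically.

\begin{definition}[\textbf{Strong optimality}]\label{def:strong}
A prediction rule $\hat f$ is \emph{strongly optimal} if it satisfies \eqref{AG} and, for every $\hat f'$ satisfying \eqref{AG} and every $\bx\in X$,
\[
\liminf_{T_{min}\to\infty}\ \min_{\hQ}\big(\hat f'(\bx,\hQ)-\hat f(\bx,\hQ)\big)\ge0.
\]
The minimum is over all empirical distributions with the given sample sizes. For pairs, the definition is the same with the difference $\hat f'(\hat x'(\hQ),\hQ)-\hat f(\hat x(\hQ),\hQ)$.
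\end{definition}

\section{Solution techniques}\label{sec:sol}
\subsection{Properties of the prediction rule}
\subsubsection{Dual reformulation}
For $\alpha\in(0,1)$ and $\by\in\R^T_+$ define
\begin{equation}\label{L}
L_\alpha(\by)=\sup_{\nu\ge0}\Big\{\Big(\alpha\prod_{j=1}^T(y_j+\nu)\Big)^{1/T}-\nu\Big\}.
\end{equation}
The following duality is known; see \cite[Proposition 2]{VEK} and \cite[Proposition 1]{KS}, whose dual variable is $\overline z_a+\nu$.

\begin{proposition}\label{prop:dual}
Let $\alpha=e^{-\rho}$ and $Y_{a,j}=\overline z_a-\widehat c_{a,j}$. Then $U_a(\rho)=\overline z_a-L_\alpha(\bY_a)$. In particular, $\varepsilon_a=L_\alpha(\bY_a)-\E Y_{a,1}$.
\end{proposition}

Thus $\hat x_\rho$ is obtained from $n$ univariate convex problems and one deterministic problem over $X$. The function $L_\alpha$ is nonnegative, symmetric, nondecreasing and positively homogeneous. It also satisfies $L_\alpha(\by+t\mathbf 1)\le L_\alpha(\by)+t$ for $t\ge0$, so it is $1$-Lipschitz in the maximum norm.

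By \cite{Ming,ZD}, $\Pr\{L_\alpha(\bY)>\mu\}\le\alpha$ whenever every $Y_j\ge0$ has conditional mean $\mu$ given the other entries. The next example shows that this property says almost nothing about sums.

\begin{example}[\textbf{Valid bounds need not add}]\label{ex:mix}
Fix any $\alpha=e^{-\rho}$. With probability $1/2$ let $\bY=\mathbf 1$, and otherwise let its entries be independent and uniform on $\{0,2\}$. Each entry has conditional mean $1$ given the others, so $\varepsilon=L_\alpha(\bY)-1$ is positive with probability at most $\alpha$.

In the first case $\varepsilon\ge\alpha^{1/T}-1\ge-\rho/T$. In the second case, Pinsker's inequality gives $\varepsilon\ge T^{-1}\sum_jY_j-1-\sqrt{2\rho/T}$. By the central limit theorem, $\Pr\{\varepsilon\ge T^{-1/2}\}$ stays bounded away from zero as $T\to\infty$. For large $T$ the event $B=\{\bY=\mathbf 1\}\cup\{\varepsilon\ge T^{-1/2}\}$ therefore satisfies $\Pr(B)>1/2$ and $\E\{\varepsilon\mid B\}>0$.

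Now generate $n$ such records. A single coin decides whether $B$ occurs in all of them or in none, and they are independent given the coin. By the law of large numbers, $\Pr\{\sum_a\varepsilon_a>0\}>1/2$ for large $n$, however small $\alpha$ is. \hfill$\square$
\end{example}

\subsubsection{An inequality for a single record}
The records in Example~\ref{ex:mix} have dependent entries. We show that independence within a record rules out this behavior.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1/e$. Let $Y_1,\ldots,Y_T$ be independent, nonnegative and integrable, and let $\mu=T^{-1}\sum_j\E Y_j$. Then there is a number $\Delta\in[0,\mu]$ such that
\begin{equation}\label{main}
\E\big(L_\alpha(\bY)-\mu+\Delta\big)_+\le e\alpha\,\Delta.
\end{equation}
In particular, $\CVaR_{e\alpha}(L_\alpha(\bY))\le\mu$.
\end{theorem}

The number $\Delta$ is a deterministic scale for the error. It depends on the unknown distribution, but the decision-maker never needs to know it. The proof uses the following modified logarithmic Sobolev inequality; see \cite{Massart} and \cite[Theorem 6.6]{BLM}. Put
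\[
\phi(t)=t-1-\ln t,\qquad t>0.
\]
This function decreases on $(0,1]$, vanishes at $1$ and increases on $[1,\infty)$.

\begin{proposition}\label{prop:lsi}
Let $Y_1,\ldots,Y_T$ be independent and take finitely many values. Let $G$ be a positive function of $\bY$, and let $G_j$ be a positive function of $(Y_i)_{i\ne j}$. Then
\[
\E\{G\ln G\}-\E G\,\ln\E G\le\E\Big\{G\sum_{j=1}^T\phi(G_j/G)\Big\}.
\]
\end{proposition}

We follow the pattern of Herbst's argument \cite{BLM}, which turns such an inequality into a differential inequality for a moment generating function. As in \cite{ZD}, we vary the dual parameter continuously and compare a sample with the one in which an entry is replaced by $1$. The new ingredients are the function $F$ in Step 1, the remainder $R$ in Step 2, and the choice of scale in Step 5.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $q=\mu-\Delta$, we have to find $q\in[0,\mu]$ such that
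\begin{equation}\label{mainq}
\E(L_\alpha(\bY)-q)_+\le e\alpha(\mu-q).
\end{equation}
We may assume that each $Y_j$ takes finitely many values, all strictly positive. Indeed, approximate each $Y_j$ in $L^1$ by functions of $Y_j$ of this kind. Since $L_\alpha$ is Lipschitz, \eqref{mainq} passes to the limit along a subsequence on which the numbers $q$ converge.

\medskip\noindent\textbf{Step 1. The reduced sample.} Let
\[
V(\by)=\alpha\prod_{j=1}^Ty_j,\qquad S_\theta\by=(1-\theta)\mathbf 1+\theta\by,\qquad
\mathcal D=\{\bu\in\R^T_+:\ V(S_\theta\bu)\le1\ \ \forall\theta\in[0,1]\}.
\]
The set $\mathcal D$ is closed and contains the cube $[0,\alpha^{-1/T}]^T$. If $\bu\in\mathcal D$, then $\mathcal D$ contains every nonnegative vector below $\bu$. Since $S_\theta S_\lambda=S_{\theta\lambda}$, it also contains $S_\theta\bu$ for $\theta\in[0,1]$. For strictly positive $\by$ define
\begin{equation}\label{F}
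F(\by)=\max\{V(\bu):\ \bu\in\mathcal D,\ \bu\le\by\}.
\end{equation}
Then $0<F\le1$, every maximizer is strictly positive, and $F=V$ on $\mathcal D$. If $\by'\le\by$ are strictly positive, multiplying the entries of a maximizer for $\by$ by $y_j'/y_j$ gives a feasible point for $\by'$. Hence
\begin{equation}\label{lip}
F(\by)\prod_j\frac{y'_j}{y_j}\le F(\by')\le F(\by).
\end{equation}
Comparing two vectors with their component-wise minimum, we see that $\ln F$ is Lipschitz in $(\ln y_1,\ldots,\ln y_T)$. In particular, $F$ is continuous, and $\lambda\mapsto\ln F(S_\lambda\by)$ is Lipschitz on $[0,1]$.

\medskip\noindent\textbf{Step 2. A pointwise inequality.} Let $\by^{(j)}$ be $\by$ with its $j$th entry replaced by $1$, and set
\[
R(\by)=\begin{cases}\Big(T-V(\by)^{1/T}\sum_j y_j^{-1}\Big)_+,&\text{if }V(\by)>1,\\[1mm] 0,&\text{otherwise.}\end{cases}
\]
We claim that $F(\by)=1$ whenever $R(\by)>0$, and that
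\begin{equation}\label{point}
\sum_j\phi\Big(\frac{F(\by^{(j)})}{F(\by)}\Big)\le\ln\frac{F(\by)}{\alpha}-D(\by)-R(\by)
\end{equation}
whenever the derivative $D(\by)=\frac{d}{d\theta}\ln F(S_\theta\by)\big|_{\theta=1}$ exists.

Let $\bu$ be any maximizer in \eqref{F} and put $t_j=F(\by^{(j)})/F(\by)$. If $y_j\ge1$, replacing $u_j$ by $\min\{u_j,1\}$ gives a feasible point for $\by^{(j)}$, so $\min\{1,1/u_j\}\le t_j\le1$. If $y_j<1$, then \eqref{lip} gives $1\le t_j\le1/y_j\le1/u_j$. In both cases $t_j$ lies between $1$ and $1/u_j$. Therefore
\[
\sum_j\phi(t_j)\le\sum_j\phi(1/u_j)=\ln\frac{F(\by)}\alpha-\sum_j\Big(1-\frac1{u_j}\Big).
\]
It remains to find a maximizer with
\begin{equation}\label{need}
\sum_j\Big(1-\frac1{u_j}\Big)\ge D(\by)+R(\by).
\end{equation}

Suppose that $R(\by)=0$ and take any maximizer $\bu$. For $\theta\in[0,1)$ the vector $S_\theta\bu$ is feasible for $S_\theta\by$, so
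\[
\ln F(\by)-\ln F(S_\theta\by)\le\ln V(\bu)-\ln V(S_\theta\bu).
\]
Dividing by $1-\theta$ and letting $\theta\uparrow1$ gives \eqref{need}.

Suppose that $R(\by)>0$ and take $\bu=\by/V(\by)^{1/T}\le\by$. Then $V(\bu)=1$ and $\sum_j(1-1/u_j)=R(\by)>0$. By the arithmetic--geometric mean inequality, for $\theta\in[0,1]$,
\[
V(S_\theta\bu)=\prod_j\Big(\theta+\frac{1-\theta}{u_j}\Big)\le\Big(\theta+\frac{1-\theta}T\sum_j\frac1{u_j}\Big)^T\le1.
\]
Thus $\bu\in\mathcal D$, so $F(\by)=1$ and $\bu$ is a maximizer. The set $\{R>0\}$ is open and $F=1$ on it, so $D(\by)=0$. Hence \eqref{need} holds with equality.

\medskip\noindent\textbf{Step 3. A differential inequality.} Fix $q>0$ and put $\bW=\bY/q$. Define
\[
g(\lambda)=\frac1\alpha\,\E F(S_\lambda\bW)\quad(0\le\lambda\le1),\qquad h(\lambda)=\frac{\ln g(\lambda)}\lambda\quad(0<\lambda\le1).
\]
The function $g$ is positive and Lipschitz. For small $\lambda$, all values of $S_\lambda\bW$ lie in the cube $[0,\alpha^{-1/T}]^T$, and so $g(\lambda)=\prod_j(1+\lambda(\E W_j-1))$. Consequently $h$ extends to a Lipschitz function on $[0,1]$ with
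\begin{equation}\label{h0}
h(0)=T(\mu/q-1).
\end{equation}

For almost every $\lambda\in(0,1)$, the derivative $D(S_\lambda\bW)=\lambda\frac d{d\lambda}\ln F(S_\lambda\bW)$ exists for all of the finitely many values of $\bW$. For such $\lambda$, apply Proposition~\ref{prop:lsi} with $G=F(S_\lambda\bW)/\alpha$ and $G_j=F((S_\lambda\bW)^{(j)})/\alpha$. We have $\E\{G\,D(S_\lambda\bW)\}=\lambda g'(\lambda)$, and $G=1/\alpha$ wherever $R(S_\lambda\bW)>0$. Hence \eqref{point} yields
\[
\E\{G\ln G\}-g\ln g\le\E\{G\ln G\}-\lambda g'-\frac1\alpha\E R(S_\lambda\bW).
\]
Since $g\ln g-\lambda g'=-\lambda^2gh'$, we obtain
\begin{equation}\label{ode}
-g(\lambda)h'(\lambda)\ge\frac{\E R(S_\lambda\bW)}{\alpha\lambda^2}\ge0\qquad\text{for almost every }\lambda\in(0,1).
\end{equation}
In particular, $h$ is nonincreasing.

\medskip\noindent\textbf{Step 4. The remainder controls the excess over $q$.} For strictly positive $\by$ and $\lambda\in(0,1]$ let
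\[
\gamma(\lambda)=\frac T\lambda\Big(V(S_\lambda\by)^{1/T}-1\Big).
\]
The substitution $\nu=1/\lambda-1$ in \eqref{L} shows that $\sup_\lambda\gamma(\lambda)=T(L_\alpha(\by)-1)$. The function $\gamma$ is negative near $0$, and it is positive exactly when $V(S_\lambda\by)>1$. Differentiation gives
\[
\lambda^2\gamma'(\lambda)=T-V(S_\lambda\by)^{1/T}\sum_j\frac1{1-\lambda+\lambda y_j}.
\]
So $\gamma_+$ is Lipschitz, vanishes near $0$, and has derivative at most $R(S_\lambda\by)/\lambda^2$ almost everywhere. It follows that $T(L_\alpha(\by)-1)_+\le\int_0^1R(S_\lambda\by)\lambda^{-2}d\lambda$. Taking $\by=\bW$ and using \eqref{ode}, we get
\begin{equation}\label{excess}
T\,\E(L_\alpha(\bW)-1)_+\le\alpha\int_0^1g(\lambda)\,(-h'(\lambda))\,d\lambda.
\end{equation}

\medskip\noindent\textbf{Step 5. The choice of $q$.} The number $M(q)=\max_{\lambda\in[0,1]}g(\lambda)$ depends continuously on $q>0$. For $q=\mu$ we have $h\le h(0)=0$, so $M(\mu)=1$. For small $q$, all entries of $\bW$ are at least $\alpha^{-1/T}$, so $F(\bW)=1$ and $M(q)=1/\alpha>e$. We can therefore choose $q\in(0,\mu)$ with $M(q)=e$.

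With this choice, $\lambda h(\lambda)\le1$ on $[0,1]$, with equality at some $\lambda_1$. Let $\lambda_2$ be the largest $\lambda\in[0,1]$ with $h(\lambda)\ge0$. Then $\lambda_2\ge\lambda_1>0$ and $\lambda_2h(0)\ge\lambda_1h(\lambda_1)=1$. Moreover, $h\ge0$ to the left of $\lambda_2$ and $h<0$ to its right, so $\lambda h(\lambda)\le\lambda_2h(\lambda)$ for all $\lambda$. Thus $g\le\exp(\min\{1,\lambda_2h\})$. Substituting $t=h(\lambda)$ gives
\[
\int_0^1g\,(-h')\,d\lambda\le\int_{-\infty}^{h(0)}e^{\min\{1,\lambda_2t\}}dt=\frac e{\lambda_2}+e\Big(h(0)-\frac1{\lambda_2}\Big)=e\,h(0).
\]
Together with \eqref{h0} and \eqref{excess}, this shows that $\E(L_\alpha(\bY/q)-1)_+\le e\alpha(\mu/q-1)$. Multiplying by $q$ proves \eqref{mainq}. The CVaR bound follows by taking $t=q$ in its definition.
\end{proof}

\subsubsection{Finite sample guarantees}
We can now answer \textbf{Q1}.

\begin{theorem}\label{thm:pred}
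Let $\delta\in(0,1)$ and $\rho=1+\ln(1/\delta)$. For every admissible law and every $\bx\in\R^n_+$,
\[
\Pr\{f(\bx,\Q^*)>\hat f_\rho(\bx,\hQ)\}\le\delta
\qquad\text{and}\qquad
\CVaR_\delta\big(f(\bx,\Q^*)-\hat f_\rho(\bx,\hQ)\big)\le0.
\]
\end{theorem}
\begin{proof}
Here $\alpha=e^{-\rho}=\delta/e$. By Proposition~\ref{prop:dual} and Theorem~\ref{thm:main}, there are numbers $\Delta_a\ge0$ with
\begin{equation}\label{rows}
\E(\varepsilon_a+\Delta_a)_+\le e\alpha\Delta_a\qquad\forall a\in\A.
\end{equation}
The total error is $\bx^\top\beps$. Since the positive part is subadditive, $\E(\bx^\top\beps+\bx^\top\bDelta)_+\le\delta\,\bx^\top\bDelta$. This gives the CVaR bound. The probability bound follows from Markov's inequality if $\bx^\top\bDelta>0$. If $\bx^\top\bDelta=0$, then $\bx^\top\beps\le0$ almost surely.
\end{proof}

No budget below $\ln(1/\delta)$ is valid, even for $n=1$. To see this, let the $Y_j$ be Bernoulli with mean $p$ slightly below $\alpha^{1/T}$. Then $L_\alpha(\bY)\ge\alpha^{1/T}>p$ with probability at least $p^T$, which is arbitrarily close to $\alpha$.

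Theorem~\ref{thm:pred} has two immediate extensions. First, the entries of a record need only be independent, with $m_a$ read as their average mean. Second, the criterion need not be linear. If $\Psi:\R^n\to\R$ is convex and nondecreasing, then
\[
\Pr\{\Psi(m_1,\ldots,m_n)>\Psi(U_1(\rho),\ldots,U_n(\rho))\}\le\delta.
\]
Indeed, this event implies $\bx^\top\beps>0$, where $\bx\ge\mathbf 0$ is a fixed subgradient of $\Psi$ at $(m_1,\ldots,m_n)$.

\subsection{Properties of the prescription rule}
An optimizer favors components whose costs happen to be underestimated. The size of this effect depends on how strongly a feasible decision can concentrate on one component.

\begin{definition}[\textbf{Total sensitivity}]
With the convention $0/0=0$, let
\[
\sigma_a(\bw)=\sup_{\bx\in X}\frac{w_ax_a}{\bw^\top\bx},\qquad\kappa(X)=\sup_{\bw\in\R^n_+}\sum_{a\in\A}\sigma_a(\bw).
\]
\end{definition}
Langberg and Schulman \cite{LS} introduced total sensitivity for a different purpose, the approximation of integrals by sampling. The following elementary bounds are often enough in applications.

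\begin{proposition}\label{prop:kappa}
\begin{itemize}
\item[(i)] $1\le\kappa(X)\le\dim\operatorname{span}X\le\min\{n,|X|\}$.
\item[(ii)] If $\underline\bx\le\bx\le C\underline\bx$ for all $\bx\in X$ and some $\underline\bx\ge\mathbf 0$, then $\kappa(X)\le C$.
\item[(iii)] If $X=\{\bx\in\{0,1\}^n:\sum_ax_a\ge K\}$ with $1\le K\le n$, then $\kappa(X)=n-K+1$.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix~\ref{app}. \end{proof}

The next theorem answers \textbf{Q2} for every feasible set.

\begin{theorem}\label{thm:presc}
Fix $X$, the sample sizes and $\rho>1$, and let $\alpha=e^{-\rho}$. Let $P$ be the supremum of the prescription disappointment of $(\hat f_\rho,\hat x_\rho)$ over all bounds $\overline z_a$ and all admissible laws. Then
\[
\min\{1,\ e^{-1}\kappa(X)\alpha\}\le P\le e\,\kappa(X)\alpha.
\]
The upper bound also holds for the probability that $f(\bx,\Q^*)>\hat f_\rho(\bx,\hQ)$ for at least one $\bx\in X$.
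\end{theorem}
\begin{proof}
\textbf{Step 1. Upper bound.} Take $\bDelta$ from \eqref{rows}. Put $\xi_a=(\varepsilon_a+\Delta_a)_+/\Delta_a$ if $\Delta_a>0$, and $\xi_a=0$ otherwise. Then $\E\xi_a\le e\alpha$ and $\varepsilon_a\le\Delta_a(\xi_a-1)$ almost surely. If $\bx^\top\beps>0$ for some $\bx\in X$, then $\sum_a\Delta_ax_a\xi_a>\bDelta^\top\bx$. This forces $\bDelta^\top\bx>0$, and dividing by it gives $\sum_a\sigma_a(\bDelta)\xi_a>1$. By Markov's inequality, the last event has probability at most $e\alpha\kappa(X)$.

\medskip\noindent\textbf{Step 2. Lower bound.} Let $\ell_a=L_\alpha(1,0,\ldots,0)$, where the vector has $T_a$ entries. By Proposition~\ref{prop:dual}, $\ell_a\in(0,1/T_a)$ is the Bernoulli parameter at which the relative entropy constraint in \eqref{U} is tight. Exponentiating that constraint gives, with $0^0=1$,
\begin{equation}\label{ell}
T_a\ell_a(1-\ell_a)^{T_a-1}=\alpha(1-1/T_a)^{T_a-1}\ge\alpha/e.
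\end{equation}

Fix $\bw\in\R^n_+$ and $\eta\in(0,1)$. Write $\sigma_a=\sigma_a(\bw)$ and $p_a=\eta\sigma_a\ell_a$. If $\sigma_a>0$, let $Y_a$ equal $w_a/p_a$ with probability $p_a$ and $0$ otherwise. If $\sigma_a=0$, let $Y_a=w_a$. Set $\overline z_a=w_a$ and $c_a=w_a-Y_a$. All expected costs are then zero.

For $\sigma_a>0$, let $B_a$ be the event that record $a$ contains a nonzero value of $Y_a$. Since $p_a\le\ell_a$, equation \eqref{ell} gives
\[
\Pr(B_a)\ge T_ap_a(1-p_a)^{T_a-1}\ge\eta\sigma_a\alpha/e.
\]
On $B_a$ we have $L_\alpha(\bY_a)\ge\ell_aw_a/p_a=w_a/(\eta\sigma_a)$. Choose $\bx\in X$ with $w_ax_a>\eta\sigma_a\bw^\top\bx$. Then, on $B_a$,
\[
\hat f_\rho(\hat x_\rho(\hQ),\hQ)\le\hat f_\rho(\bx,\hQ)\le\bw^\top\bx-\frac{w_ax_a}{\eta\sigma_a}<0=f(\hat x_\rho(\hQ),\Q^*).
\]

Finally, place consecutive arcs of lengths $\Pr(B_a)$ on a circle of length one and draw a uniform point. Sample record $a$ conditionally on $B_a$ if the point lies in arc $a$, and conditionally on its complement otherwise. This law is admissible, and $\Pr(\bigcup_aB_a)=\min\{1,\sum_a\Pr(B_a)\}$. Letting $\eta\uparrow1$ and taking the supremum over $\bw$ completes the proof.
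\end{proof}

Thus the budget $\ln(\kappa(X)/\delta)+1$ guarantees a prescription disappointment of at most $\delta$. No budget below $\ln(\kappa(X)/\delta)-1$ does, because Step 2 applies to all $\rho>0$. For example, if $X\subseteq\{1,2\}^n$, then the budget $1+\ln(2/\delta)$ covers all of the up to $2^n$ decisions at once. If the task is to select one item out of $n$, then the term $\ln n$ is necessary.

\subsection{Strong optimality}
We turn to \textbf{Q3} and compare $\hat f_\rho$ with arbitrary rules, which need not be component-wise, linear or continuous.

\begin{theorem}\label{thm:lower}
Assume \textbf{A1$'$} and suppose that $\rho_a=\ln(1/\delta)-d_a\ln(T_a+1)>0$ for all $a\in\A$. If the prediction disappointment of $\hat f'$ at $\bx\in X$ is at most $\delta$ under every admissible law, then
\[
\hat f'(\bx,\hQ)\ge\sum_aU_a(\rho_a)x_a\qquad\text{for every data set.}
\]
If the prescription disappointment of $(\hat f',\hat x')$ is at most $\delta$ under every admissible law, then the same inequality holds at $\bx=\hat x'(\hQ)$.
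\end{theorem}
\begin{proof}
Fix a possible value $\hQ$ of the empirical distributions, and let $\Q_a^*$ be any distributions on $\mathcal S_a$. By the method of types \cite[Theorem 11.1.4]{CT}, record $a$ has empirical distribution $\widehat\Q_a$ with a probability $\pi_a\ge(T_a+1)^{-d_a}\exp(-T_aD_{KL}(\widehat\Q_a\Vert\Q^*_a))$. Draw one uniform variable on $[0,1]$. Sample record $a$ conditionally on having this empirical distribution if the variable is at most $\pi_a$, and conditionally on not having it otherwise. Under this admissible law,
\begin{equation}\label{types}
\Pr\{\text{the empirical distributions equal }\hQ\}\ge\min_{a\in\A}\,(T_a+1)^{-d_a}e^{-T_aD_{KL}(\widehat\Q_a\Vert\Q_a^*)}.
\end{equation}
If $T_aD_{KL}(\widehat\Q_a\Vert\Q_a^*)<\rho_a$ for all $a$, the right-hand side exceeds $\delta$. The rule then cannot be disappointed at $\hQ$, so $\hat f'(\bx,\hQ)\ge\sum_ax_a\E_{\Q^*_a}\{c_a\}$. By convexity of relative entropy, such distributions approximate the maximizers in \eqref{U}. The same argument applies with $\bx=\hat x'(\hQ)$.
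\end{proof}

Theorems~\ref{thm:pred} and~\ref{thm:lower} leave a gap of $(1+d_a\ln(T_a+1))/T_a$ in radius $a$. This gap does not depend on $n$, on $\delta$ or on the other records. In the asymptotic setting it disappears.

\begin{theorem}\label{thm:strong}
In the setting of Section~\ref{sec:problems}, let $\rho=rT_{min}$. Then $\hat f_\rho$ is strongly optimal for the prediction problem, and $(\hat f_\rho,\hat x_\rho)$ is strongly optimal for the prescription problem.
\end{theorem}
\begin{proof} See Appendix~\ref{app}. \end{proof}

In contrast to the optimality results of \cite{KS}, Theorem~\ref{thm:strong} covers all empirical distributions and requires no relation between the supports. It does use the full class of admissible laws. If the records are known to be independent, or to come from independent cost vectors, our guarantees remain valid, but we do not claim that the rules are optimal in those smaller models.

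\section{Numerical illustration}\label{sec:num}
Table~\ref{tab} evaluates the budgets that guarantee a prediction disappointment of at most $0.05$ for a decision with $n$ positive entries. For bounded costs and large samples, the margin added to an empirical mean is asymptotically proportional to $\sqrt\rho$; see \cite[Theorem 4.6]{Ming}. In that regime the margins given by the second row are $1.38$, $1.75$ and $2.05$ times ours. All three rows lead to the same computational problem.

\begin{table}[h]
\centering\small
\begin{tabular}{l l r r r}
\hline
Guarantee & Budget $T_ar_a$ & $n=10^2$ & $n=10^4$ & $n=10^6$\\
\hline
\cite[Theorem 1]{KS} & $d_a\ln(T_a+1)+\ln(n/\delta)$ & 170.5 & 175.1 & 179.7\\
\cite{Ming,ZD} with a union bound & $\ln(n/\delta)$ & 7.6 & 12.2 & 16.8\\
Theorem~\ref{thm:pred} & $1+\ln(1/\delta)$ & 4.0 & 4.0 & 4.0\\
\hline
\end{tabular}
\caption{Budgets for $\delta=0.05$. The first row uses $d_a=50$ and $T_a=25$. The other rows hold for all supports and sample sizes. A single component already needs $\ln(1/\delta)\approx3.0$.}
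\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}
Relative entropy confidence bounds computed from separate records can be added, and the failure probability of the sum is at most $e$ times their common level. The component-wise rule for incomplete data therefore has a finite sample guarantee that involves neither the dimension nor the supports. Optimizing the decision multiplies the worst-case failure probability by the total sensitivity of the feasible set, up to the same constant. Under unrestricted dependence between the records, the rule is also strongly optimal.

Two questions remain. The best constant in Theorem~\ref{thm:main} lies in $[1,e]$, and we have not determined it. In addition, our sample sizes are fixed in advance, so the results do not cover records whose lengths depend on the observed costs.

\appendix
\section{Supplementary material}\label{app}
\textbf{The proof of Proposition~\ref{prop:kappa}.}
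(i) Taking $\bw=\mathbf 1$ and any $\bx\in X$ shows that $\kappa(X)\ge1$. For the upper bound we use the standard maximal determinant argument; see, e.g., \cite{AK}. Fix $\bw$ and let $\mathcal K$ be the closure of the set of probability vectors $(w_ax_a/\bw^\top\bx)_{a\in\A}$, where $\bx\in X$ and $\bw^\top\bx>0$. If $\mathcal K$ is empty, all $\sigma_a(\bw)$ vanish. Otherwise $\mathcal K$ is compact and spans a space of dimension $k\le\dim\operatorname{span}X$. Choose $\mathbf p^1,\ldots,\mathbf p^k\in\mathcal K$ with the largest absolute determinant in that space. By Cramer's rule, every element of $\mathcal K$ is a combination of them with coefficients in $[-1,1]$. Hence $\sigma_a(\bw)\le\sum_ip^i_a$, and summing over $a$ gives $\sum_a\sigma_a(\bw)\le k$.

(ii) If $\bw^\top\underline\bx=0$, all $\sigma_a(\bw)$ vanish. Otherwise $\sigma_a(\bw)\le Cw_a\underline x_a/\bw^\top\underline\bx$, and these bounds sum to $C$.

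(iii) Assume $w_1\le\cdots\le w_n$. Every $\bx\in X$ has $\bw^\top\bx\ge w_1+\cdots+w_K$, so $\sum_{a\le K}\sigma_a(\bw)\le1$. Each of the other $n-K$ terms is at most $1$. The value $n-K+1$ is attained when $\bw$ has $K-1$ zeros and all its other entries equal $1$. \hfill$\square$

\medskip\noindent\textbf{The proof of Theorem~\ref{thm:strong}.}
By Theorem~\ref{thm:presc}, both disappointments are at most $\kappa(X)e^{1-rT_{min}}$ for large $T_{min}$. Hence both asymptotic guarantees hold.

Suppose that a competing rule violates the inequality in Definition~\ref{def:strong}. Then there are $\eta>0$, a subsequence indexed by $k$, empirical distributions $\hQ^k$ and decisions $\bx^k\in X$ with
\begin{equation}\label{viol}
\hat f'(\bx^k,\hQ^k)\le\hat f_\rho(\bx^k,\hQ^k)-2\eta.
\end{equation}
In the prediction problem $\bx^k$ is constant. In the prescription problem $\bx^k=\hat x'(\hQ^k)$, and \eqref{viol} holds because $\hat x_\rho$ minimizes $\hat f_\rho$.

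Let $\Q^k_a$ be a maximizer in \eqref{U} supported on $\mathcal S_a$. Passing to a further subsequence, we may assume that $\bx^k\to\bx$, $\widehat\Q^k_a\to\mathbb P_a$, $\Q^k_a\to\Q_a$ and $T_a/T_{min}\to t_a\in[1,\infty)$. Relative entropy is lower semicontinuous, so $t_aD_{KL}(\mathbb P_a\Vert\Q_a)\le r$. Move $\Q_a$ slightly towards $\mathbb P_a$, and then by a much smaller amount towards the uniform distribution on $\mathcal S_a$. By convexity, this gives distributions $\Q^*_a$ with full support and a number $r'<r$ such that
\[
t_aD_{KL}(\mathbb P_a\Vert\Q_a^*)\le r'\quad\forall a\in\A,\qquad\sum_ax_a\E_{\Q^*_a}\{c_a\}\ge\sum_ax_a\E_{\Q_a}\{c_a\}-\eta.
\]
Let $\Q^*$ have these marginals. Since $\hat f_\rho(\bx^k,\hQ^k)\to\sum_ax_a\E_{\Q_a}\{c_a\}$, inequality \eqref{viol} gives $f(\bx^k,\Q^*)>\hat f'(\bx^k,\hQ^k)$ for large $k$. The competing rule is thus disappointed whenever the empirical distributions equal $\hQ^k$. As $\Q_a^*$ has full support, $D_{KL}(\widehat\Q^k_a\Vert\Q^*_a)\to D_{KL}(\mathbb P_a\Vert\Q^*_a)$. By \eqref{types}, some admissible law with marginals $\Q_a^*$ gives this event probability at least $\exp(-(r'+o(1))T_{min})$. This contradicts the asymptotic guarantee of the competing rule. \hfill$\square$

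\end{document}
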